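\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Mah}{\mathfrak{M}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Implicit Langevin Algorithms at Large Step Sizes:\\
Legendre Duality, Fixman Forces and Mahler Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the $\theta$-method for the overdamped Langevin equation samples when its step size $h$ is far beyond the explicit stability limit. For a target concentrated at width $\eps$ around a manifold, and $\eps^2\ll h\ll\eps$, the iterates follow a Langevin diffusion on the manifold. For $\theta>1/2$, this diffusion ignores the entropy of the stiff directions. For $\theta=1/2$, its invariant density is the limiting target divided by the Mahler volume of the transverse potential. The trapezoidal scheme is therefore asymptotically exact for potentials $f_0+\phi(c/\eps)$, with $c$ nonlinear and $\phi$ strongly convex. It produces the Fixman force without computing it, and takes $O(1/\eps)$ steps where the explicit scheme takes order $1/\eps^2$. The cause is an exact Legendre duality between large and small step sizes. For strongly log-concave targets, this duality describes the invariant law at every step size, with error bounds that are uniform in the linear anisotropy of the target.
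\end{abstract}

\section{Introduction}

Many densities $\pi\propto\exp(-f)$ on $\R^d$ are much narrower in some directions than in others. Precise data that identify only part of a parameter have this effect, and so do the bonds of a molecule. The Langevin diffusion $\dd L_t=-\frac12\nabla f(L_t)\,\dd t+\dd W_t$ is then stiff. If $M$ is the largest curvature of $f$, its explicit discretization is stable only for step sizes $h=O(1/M)$.

\citet{hsr} proposed to remove this restriction with the \emph{implicit Langevin algorithm} (ILA)
\begin{equation}\label{eq:ila}
X_{k+1}=X_k-\frac h2\big[\theta\nabla f(X_{k+1})+(1-\theta)\nabla f(X_k)\big]+\sqrt h\,Z_k,
\end{equation}
where the $Z_k$ are independent standard normal vectors. Following a conjecture of \citet{casella}, they proved stability for all $h$ when $\theta\ge1/2$ and $f$ is smooth and strongly convex. In their experiments, the trapezoidal choice $\theta=1/2$ performed best, at step sizes well above $1/M$. Their bound on the bias does not account for this, since it is small only when $hM$ is small. They pointed to the exactness of $\theta=1/2$ for Gaussian targets \citep{wibisono} as a likely reason, and called for an analysis at large step sizes.

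Later work has concentrated on the implicit midpoint rule, which agrees with the trapezoidal scheme on Gaussians but not in general. \citet{klatzer} proved an accelerated rate of convergence to its own invariant law, and \citet{wanglu} found the leading term of its bias as $h\to0$. Neither identifies the bias for non-Gaussian targets when $hM$ is large.

The multiscale literature gives reason for pessimism. Thermal fluctuations of the stiff variables push the remaining variables toward regions where the target is wide. This is the force of \citet{fixman}; see \citet{katzenberger} and \citet{clv} for the corresponding limit theorems. \citet{lae} showed that implicit methods in general miss such effects, because they do not reproduce the invariant law of the fast variables. Methods that remain accurate in the stiff limit, such as those of \citet{laurent} and \citet{au}, are built from an explicit description of the constraint.

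We show that the trapezoidal scheme is an exception, although its fast variables do in general have the wrong law. To see which law, put $p_k=\nabla f(X_k)$, so that $X_k=\nabla f^*(p_k)$ with $f^*$ the Legendre transform of a convex $f$. For $\theta=1/2$, equation \eqref{eq:ila} reads
\[
p_{k+1}+p_k=-\frac4h\,(X_{k+1}-X_k)+\frac4{\sqrt h}\,Z_k .
\]
If $f$ is even, this says that $(-1)^kp_k$ follows the trapezoidal scheme for $f^*$, with step size $16/h$. So in the stiff directions the scheme samples $e^{-f^*}$, where it should sample $e^{-f}$. We will see that the resulting error in the free energy is the logarithm of the product of the two partition functions. This product is the Mahler volume. It is affine invariant, so it does not depend on how wide the target is.

Several of our tools are classical. The substitution $(-1)^kp_k$ underlies the ghost equations of \citet{ascher} for symmetric schemes, and \citet{ascherreich} found a similar square-root restriction on the step size for oscillatory Hamiltonian systems. Exchanging some primal and dual coordinates is the partial inversion of \citet{spingarn}. We average by the methods of \citet{khasminskii} and \citet{pv}.

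\subsection{Contributions}

\begin{enumerate}
\item For targets concentrated near a curved manifold, we identify the limit of ILA for every $\theta\ge1/2$ and $M^{-1}\ll h\ll M^{-1/2}$, with a strong rate of convergence (Theorem~\ref{thm:main}). The target need not be log-concave, and its stiff directions need not be Gaussian.
\item We show that $\theta=1/2$ is asymptotically exact if and only if a Mahler volume is constant. This holds for nonlinear inverse problems with small additive noise and for stiff bond potentials, which are then sampled in $O(\sqrt M)$ steps (Corollary~\ref{cor:exact}).
\item When exactness fails, we bound the limiting density ratio in terms of the number of stiff directions alone. No such bound exists for $\theta>1/2$ (Proposition~\ref{prop:bounds}).
\item For strongly log-concave targets and every $h$, we compare the trapezoidal invariant law with that of a descent--ascent diffusion (Theorem~\ref{thm:all}). We find it in closed form when time scales separate (Theorem~\ref{thm:closed}) and as $h\to\infty$ (Corollary~\ref{cor:infty}).
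\end{enumerate}
All proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $|x|_A^2=\ip{x,Ax}$, and $\|X\|_p=(\E|X|^p)^{1/p}$. The 2-Wasserstein distance is $W_2$. For a function $F(x,y)$ that is strongly convex in $y\in\R^n$, we define its partial Legendre transform and the even part of that transform by
\begin{equation}\label{eq:psi}
\Psi(x,q)=\sup_y\{\ip{q,y}-F(x,y)\},\qquad \Phi(x,q)=\tfrac12\big[\Psi(x,q)+\Psi(x,-q)\big].
\end{equation}
Partial gradients are written $\Psi_x$, $\Psi_q$, and so on. The \emph{Mahler volume} of $F(x,\cdot)$, symmetrized and normalized to equal one for Gaussians, is
\begin{equation}\label{eq:mahler}
\Mah(x)=\frac{\int e^{-F(x,y)}\,\dd y\ \int e^{-\Phi(x,q)}\,\dd q}{\big(\int e^{-|y|^2/2}\,\dd y\big)^2}.
\end{equation}

\section{ILA for stiff targets}\label{sec:stiff}

We consider a family of targets $\pi_\eps\propto\exp(-f_\eps)$ with $n$ stiff directions of width $\eps$, so that the curvature $M$ in these directions is of order $\eps^{-2}$.

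\begin{assumption}\label{ass:stiff}
There are an open set $U\subset\R^d$ and smooth maps $c:U\to\R^n$ and $F:U\times\R^n\to\R$, with $1\le n<d$, such that
\[
f_\eps(x)=F\big(x,c(x)/\eps\big),\qquad x\in U.
\]
The set $\cS=c^{-1}(0)$ is nonempty, compact and connected, and $Dc$ has rank $n$ on $\cS$. Each derivative of $F$ of order at least two is bounded, and $\nabla_y^2F\succeq\alpha I$ for some $\alpha>0$. The functions $f_\eps\in\mathcal C^1(\R^d)$ are bounded below uniformly in $\eps$, and the integral of $e^{-f_\eps}$ outside any neighbourhood of $\cS$ is $o(\eps^n)$ as $\eps\to0$.
\end{assumption}

Near $\cS$, put
\[
J=Dc,\qquad G=JJ^\top,\qquad N=J^\top G^{-1},\qquad P=I-NJ.
\]
On $\cS$, the matrix $P$ is the orthogonal projection onto the tangent space. Let $\sigma$ be surface measure on $\cS$. By the coarea formula and dominated convergence, $\pi_\eps$ converges weakly to
\begin{equation}\label{eq:pi0}
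\pi_0(\dd x)\propto\det G(x)^{-1/2}\Big(\int e^{-F(x,y)}\,\dd y\Big)\sigma(\dd x).
\end{equation}
The term $\frac12\log\det G$ in the potential of $\pi_0$ is the Fixman potential.

Since $f_\eps$ need not be convex, \eqref{eq:ila} may have several solutions. We use the variational form of ILA, and allow any measurable choice of
\begin{equation}\label{eq:prox}
X_{k+1}\in\argmin_x\Big\{\theta f_\eps(x)+\frac1h\Big|x-X_k+\frac{h(1-\theta)}2\nabla f_\eps(X_k)-\sqrt h\,Z_k\Big|^2\Big\}.
\end{equation}
This update involves only $f_\eps$, and not its decomposition into $F$ and $c$.

\subsection{Theoretical analysis of the stiff limit}

Define the effective potentials
\begin{equation}\label{eq:V}
V_\theta(x)=\begin{cases}
\displaystyle\log\int e^{-\Phi(x,q)}\,\dd q+\tfrac12\log\det G(x),&\theta=1/2,\\[2mm]
\displaystyle\min_yF(x,y),&1/2<\theta\le1.
\end{cases}
\end{equation}
Let $W$ be a Brownian motion in $\R^d$, and take $Z_k=h^{-1/2}(W_{(k+1)h}-W_{kh})$. The Stratonovich equation
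\begin{equation}\label{eq:limit}
\dd L_t=-\tfrac12P(L_t)\nabla V_\theta(L_t)\,\dd t+P(L_t)\circ\dd W_t,\qquad L_0\in\cS,
\end{equation}
defines the Langevin diffusion on $\cS$ with invariant law $\nu_\theta\propto e^{-V_\theta}\sigma$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:stiff} holds, and fix $\theta\in[1/2,1]$ and $T,C_0>0$. There are $C,\delta_0>0$, independent of $h$ and $\eps$, with the following property. If $X_0$ and $L_0$ are deterministic, $|X_0-L_0|\le C_0\eps$, and
\[
\delta:=\frac h\eps+\frac\eps{\sqrt h}\le\delta_0,
\]
then the iterates \eqref{eq:prox} satisfy
\[
\E\Big[\min\Big\{1,\ \max_{kh\le T}|X_k-L_{kh}|^2\Big\}\Big]\le C\delta^2 .
\]
\end{theorem}

The two cases in \eqref{eq:V} arise from the behaviour of the scaled stiff force $q_k=\nabla_yF(X_k,c(X_k)/\eps)$. For $\theta>1/2$, it is damped nearly to zero in a few steps. For $\theta=1/2$, it changes sign at each step, and $(-1)^kq_k$ relaxes to the law proportional to $e^{-\Phi(X_k,\cdot)}$ in about $h/\eps^2$ steps. Moving along $\cS$ takes about $1/h$ steps. The condition $h\ll\eps$ makes the first of these times the shorter one.

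\subsection{Asymptotic exactness beyond the normal distribution}

Comparing \eqref{eq:pi0} with \eqref{eq:V}, we find that the Fixman terms cancel for $\theta=1/2$.

\begin{corollary}\label{cor:exact}
Under Assumption~\ref{ass:stiff},
\begin{equation}\label{eq:bias}
\nu_{1/2}(\dd x)\propto\frac{\pi_0(\dd x)}{\Mah(x)} .
\end{equation}
Thus $\nu_{1/2}=\pi_0$ if and only if $\Mah$ is constant on $\cS$. This is the case whenever $F(x,y)=f_0(x)+\phi(y)$, that is,
\begin{equation}\label{eq:penalty}
f_\eps(x)=f_0(x)+\phi\big(c(x)/\eps\big).
\end{equation}
If $\Mah$ is constant, then for every $a>0$ there are $\eta,T,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$. With $\theta=1/2$, $h=\eta\eps$ and $\dist(X_0,\cS)\le C_0\eps$, the law of $X_k$ at $k=\lfloor T/(\eta\eps)\rfloor$ is within bounded Lipschitz distance $a$ of $\pi_\eps$.
\end{corollary}

The class \eqref{eq:penalty} contains posterior distributions with prior $e^{-f_0}$, nonlinear residual $c$, and additive noise of scale $\eps$ with a smooth strongly log-concave density $e^{-\phi}$. The noise need not be symmetric. By the Morse--Bott lemma, it also contains the potentials $f_0+f_1/\eps^2$ for which $f_1\ge0$ has a nondegenerate manifold of zeros with trivial normal bundle.

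On this class, the trapezoidal scheme takes $O(\eps^{-1})$ steps, while a stable explicit scheme takes order $\eps^{-2}$ steps to cover the same time. For every fixed $\theta>1/2$, on the other hand, $\nu_\theta\propto(\det G)^{1/2}\pi_0$. The usual precaution of taking $\theta$ slightly above $1/2$ therefore removes the whole Fixman force in the stiff limit.

\subsection{Size of the bias}

When the shape of $F(x,\cdot)$ changes with $x$, the bias \eqref{eq:bias} is controlled by the functional Blaschke--Santal\'o and Bourgain--Milman inequalities.

\begin{proposition}\label{prop:bounds}
Under Assumption~\ref{ass:stiff}, $4^{-n}\le\Mah\le1$, and hence
\[
4^{-n}\le\frac{\dd\nu_{1/2}}{\dd\pi_0}\le4^n .
\]
If $F$ is even in $y$, then $4$ may be replaced by $2$. For $\theta>1/2$, the total variation distance between $\nu_\theta$ and $\pi_0$ can be arbitrarily close to one, already for $d=2$ and $n=1$.
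\end{proposition}

\section{The trapezoidal scheme for log-concave targets}\label{sec:convex}

For strongly log-concave targets, we can treat the invariant law itself, every step size, and any spectrum. Throughout this section, $\theta=1/2$.

\begin{assumption}\label{ass:convex}
The function $f$ is $\mathcal C^2$, and $\beta^{-1}Q\preceq\nabla^2f\preceq\beta Q$ everywhere, for some $\beta\ge1$ and some positive definite matrix $Q$.
\end{assumption}

Every $f$ with $mI\preceq\nabla^2f\preceq MI$ qualifies, with $Q=\sqrt{mM}\,I$ and $\beta=\sqrt{M/m}$. Our constants depend on $\beta$ but not on $Q$ or $d$, so any linear anisotropy can be placed in $Q$. The algorithm does not use $Q$.

The sequence $X_k+\frac h4\nabla f(X_k)$ evolves by a strict contraction followed by Gaussian noise. Hence the scheme has a unique invariant law, with finite second moment. We denote by $\hat\pi_h$ the law of $Q^{1/2}X$ when $X$ has this invariant law.

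\subsection{Theoretical analysis for all step sizes}

Rotate coordinates so that $hQ/4=\diag(\lambda_1,\dots,\lambda_d)$. Call coordinate $i$ \emph{soft} if $\lambda_i\le1$ and \emph{stiff} otherwise, and put
\[
R=\diag\big(\min\{\lambda_i,1/\lambda_i\}\big)\preceq I.
\]
Split $Q^{1/2}X=(x,y)$ into soft and stiff parts, let $F(x,y)=f(X)$, and define $\Psi$, $\Phi$ and $\Mah$ by \eqref{eq:psi} and \eqref{eq:mahler}. Then $\Phi$ is concave in $x$ and convex in $q$. With $R_x$ and $R_q$ the two blocks of $R$, let $\Gamma$ be the invariant law of the descent--ascent diffusion
\begin{equation}\label{eq:gda}
\begin{aligned}
\dd x_t&=\phantom{-}2R_x\Phi_x(x_t,q_t)\,\dd t+2R_x^{1/2}\,\dd W^x_t,\\
\dd q_t&=-2R_q\Phi_q(x_t,q_t)\,\dd t+2R_q^{1/2}\,\dd W^q_t .
\end{aligned}
\end{equation}
For a law $\Gamma$ of $(x,q)$, let $\widehat\Gamma$ be the law of $(x,\Psi_q(x,q))$.

\begin{theorem}\label{thm:all}
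Under Assumption~\ref{ass:convex}, for every $h>0$,
\[
W_2(\hat\pi_h,\widehat\Gamma)\le16\beta^3\sqrt{\tr R}.
\]
\end{theorem}

The natural scale for this distance is $\sqrt d$, and $\tr R$ essentially counts the eigenvalues of $Q$ that are close to $4/h$. Suppose, for example, that the eigenvalues are geometrically spaced with condition number $\kappa$, as in the experiments of \citet{hsr}. Then $\tr R\le2+2d/\log\kappa$ for every $h$. If all coordinates are soft, then $\widehat\Gamma$ is the target itself, in the coordinates $Q^{1/2}X$.

The law $\Gamma$ is explicit when one block of \eqref{eq:gda} is much faster than the other.

\begin{theorem}\label{thm:closed}
Suppose that Assumption~\ref{ass:convex} holds and that both blocks are nonempty. Define $\rho$ and $\Gamma_0$ in either of the following ways.
\begin{enumerate}
\item[(i)] Let $\rho=\lambda_{\max}(R_x)/\lambda_{\min}(R_q)$. Under $\Gamma_0$, $x$ has density proportional to $1/\int e^{-\Phi(x,q)}\dd q$, and $q$ given $x$ has density proportional to $e^{-\Phi(x,q)}$.
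\item[(ii)] Let $\rho=\lambda_{\max}(R_q)/\lambda_{\min}(R_x)$. Under $\Gamma_0$, $q$ has density proportional to $1/\int e^{\Phi(x,q)}\dd x$, and $x$ given $q$ has density proportional to $e^{\Phi(x,q)}$.
\end{enumerate}
If $\rho\le1$, then for a constant $C_\beta$ depending only on $\beta$,
\[
W_2(\hat\pi_h,\widehat\Gamma_0)\le C_\beta\big(\sqrt{\tr R}+\rho^{1/4}\sqrt d\big).
\]
\end{theorem}

In case (i), the density of $x$ is again the target marginal divided by $\Mah(x)$. This bias does occur for log-concave targets. Take
\[
F(x,y)=\tfrac12(x^2+y^2+\sin x\cos y),\qquad Q=\diag(1,\kappa),\qquad\beta=2.
\]
The function $F(x,\cdot)$ is even, and is quadratic only if $\sin x=0$. By the equality case of \eqref{eq:santalo} below, $\Mah$ is not constant. So the bias of the soft coordinate has a nonzero limit whenever $\kappa^{-1}\ll h\ll\kappa^{-1/2}$, and the limit is the same throughout this range.

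\subsection{Asymptotics for large step size}

\citet[\S4]{hsr} analysed a single step as $h\to\infty$, and observed that the trapezoidal iterates oscillate around the mode. Theorem~\ref{thm:all} gives the stationary law of these oscillations.

\begin{corollary}\label{cor:infty}
Let $p$ have density proportional to $\exp\{-\frac12[f^*(p)+f^*(-p)]\}$, and let $\hat\pi_\infty$ be the law of $Q^{1/2}\nabla f^*(p)$. Under Assumption~\ref{ass:convex}, if $h>4/\lambda_{\min}(Q)$, then
\[
W_2(\hat\pi_h,\hat\pi_\infty)\le32\beta^3\sqrt{\tr(Q^{-1})/h}.
\]
\end{corollary}

For even $f$, the law of $\nabla f^*(p)$ is the moment measure of $f^*$, in the sense of \citet{cek}. Table~\ref{tab} summarizes the limits when $F$ is fixed and $Q$ has two eigenvalues $m\ll M$. In Theorem~\ref{thm:closed}(i), we then have $\rho=(h/h^*)^2$ with $h^*=4/\sqrt{mM}$. This is also the step size that optimizes the contraction rate of \citet{hsr}.

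\begin{table}[htb]
\centering
\caption{Limits of the trapezoidal invariant law for a target with two scales.}\label{tab}
\vspace{2mm}
\begin{tabular}{c|l}
\hline
$h\ll1/M$ & the target\\
$1/M\ll h\ll h^*$ & soft marginal divided by $\Mah$ (Theorem~\ref{thm:closed}(i))\\
$h^*\ll h\ll1/m$ & order of averaging reversed (Theorem~\ref{thm:closed}(ii))\\
$1/m\ll h$ & the dual law $\hat\pi_\infty$ (Corollary~\ref{cor:infty})\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

At large step sizes, the trapezoidal scheme replaces the stiff part of the potential by its symmetrized Legendre transform. This substitution preserves the entropic force due to changes in the width and orientation of the target. Its only error comes from changes in the affine shape of the transverse distribution, and is measured by the Mahler volume. Schemes with $\theta>1/2$ lose the entropic force altogether. The advantage of $\theta=1/2$ thus extends far beyond nearly Gaussian targets.

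The results have limits. Theorem~\ref{thm:main} concerns a finite time horizon and a start near the manifold, and its constants depend on the dimension and the geometry. Our step counts are counts of exact implicit solves. Integrators that are given the constraint $c$ can take steps independent of $\eps$, which we do not claim for ILA. For curved manifolds, the behaviour at $h$ of order $\eps$ and above remains open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main} (Stiff Limit)}

Constants $C$ may change from line to line, and $\delta_0$ is decreased whenever needed. Put
\[
\eta=h/\eps,\qquad r=\eps^2/h,\qquad\text{so that}\qquad\delta=\eta+\sqrt r,\quad\sqrt h=\eta\sqrt r,\quad\eps=\eta r=\sqrt{hr}.
\]
Shrink $U$ to a thin tube around $\cS$, on whose closure $c$ is smooth, $G$ is invertible, and $\dist(x,\cS)\le C|c(x)|$. By the implicit function theorem, each derivative of $\Psi$ of order at least two is bounded on $U\times\R^n$, and $\nabla^2_q\Psi\succeq I/C$. For $x\in U$, let $y=c(x)/\eps$ and $q=\nabla_yF(x,y)$. Then
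\[
y=\Psi_q(x,q),\qquad\nabla f_\eps(x)=-\Psi_x(x,q)+\eps^{-1}J^\top q .
\]

Consider one step from $x$ to $x'=x+\Delta$, with noise $Z$. Primed quantities are evaluated at $x'$ and unprimed ones at $x$. Call the step \emph{regular} if
\[
x\in U,\qquad|q|\le\eta^{-1/4},\qquad|Z|\le h^{-1/4}.
\]
Let $\omega=1+|q|+|Z|$. We write $O_j(a)$ for a term bounded by $Ca\omega^j$ on regular steps, and $O(a)$ when the fixed exponent $j$ does not matter. We write $O^\circ(a)$ for a polynomial in $Z$, with coefficients depending on $x$, that has Gaussian mean zero and obeys such a bound for all $Z$.

Let $\gamma=(1-\theta)/\theta$ and $v=q'+\gamma q$. Put $H[a]=\sum_ia_i\nabla^2c_i(x)$ and $H=H[q]$, and define
\begin{align*}
w(x,q)&=\Psi_q(x,q)-\Psi_q(x,-\gamma q),\\
b(x,q)&=\tfrac12P\big[\theta\Psi_x(x,-\gamma q)+(1-\theta)\Psi_x(x,q)-(1-\theta)HNw(x,q)\big],\\
A&=\big(I-\tfrac12(1-\theta)\eta PH\big)^{-1},\qquad\zeta=\sqrt h\,APZ .
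\end{align*}
The matrix $A$ exists and satisfies $A=I+O_1(\eta)$, because $\eta|q|\le\eta^{3/4}$.

Finally, let $\xi(x)=x-N(x)c(x)$ and $\mathfrak h=\sum_iD^2\xi[Pe_i,Pe_i]$. On $\cS$, the map $\xi$ is the identity and $D\xi=P$. Differentiating twice along geodesics shows that $\mathfrak h$ is the Laplace--Beltrami operator applied to the coordinate functions. The It\^o form of \eqref{eq:limit} is therefore \citep[\S3.2]{hsu}
\begin{equation}\label{eq:ito}
\dd L_t=B(L_t)\,\dd t+P(L_t)\,\dd W_t,\qquad B=\tfrac12(\mathfrak h-P\nabla V_\theta).
\end{equation}

\begin{lemma}\label{lem:step}
On a regular step, the segment $[x,x']$ lies in $U$, and
\begin{align}
\Delta&=O_1(\sqrt h),\qquad v=O_1(\sqrt r),\label{eq:size}\\
\Delta&=\zeta+O_3(\eps),\qquad(J'-J)^\top q'=-\gamma H\zeta+O_4(\eps),\label{eq:lead}\\
v&=\tfrac2\theta\big[\sqrt r\,N^\top Z+rG^{-1}w\big]+\gamma N^\top H\zeta+O_1(r^{3/2})+O_4(\eta r),\label{eq:fast}\\
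\xi(x')-\xi(x)&=\sqrt h\,PZ+h\big[b(x,q)+\tfrac12\mathfrak h(x)\big]+O^\circ(\eta\sqrt h)+O(h\delta).\label{eq:slow}
\end{align}
\end{lemma}

\begin{proof}
\emph{Size of the step.}
Let $z$ be the centre of the quadratic in \eqref{eq:prox}. Comparing the objective at $x'$ and at $x$ gives
\[
|x'-z|^2\le|x-z|^2+h\big(f_\eps(x)-\inf f_\eps\big)\le|x-z|^2+Ch(1+|q|)^2.
\]
Hence $|\Delta|\le C\eta(1+|q|)+C\sqrt h|Z|\le C(\eta^{3/4}+h^{1/4})$. Also $\dist(x,\cS)\le C\eps\eta^{-1/4}$. So the segment lies in $U$.

Write $\bar\Psi_x=\theta\Psi_x(x',q')+(1-\theta)\Psi_x(x,q)$. The optimality condition \eqref{eq:ila} has the two equivalent forms
\begin{align}
\Delta&=\sqrt hZ+\tfrac h2\bar\Psi_x-\tfrac{\eta\theta}2J'^\top v+\tfrac{\eta(1-\theta)}2(J'-J)^\top q\label{eq:opt1}\\
&=\sqrt hZ+\tfrac h2\bar\Psi_x-\tfrac{\eta\theta}2\big[J^\top v+(J'-J)^\top q'\big].\label{eq:opt2}
\end{align}
Both $|\bar\Psi_x|$ and $|y'-y|$ are at most $C(1+|q|+|v|)$. Put $\ell=\eta|v|$. Since $J'$ has full rank and $h|v|=\eps\ell$, equation \eqref{eq:opt1} gives
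\begin{equation}\label{eq:ell}
\ell\le C(|\Delta|+\sqrt h\,\omega).
\end{equation}
In particular, $\ell$ is small. Take the inner product of \eqref{eq:opt1} with $\Delta$, and use $|J'\Delta-\eps(y'-y)|\le C|\Delta|^2$. Since $\eps\le\sqrt h$ and $\eps/\eta=r$, we get
\[
|\Delta|^2\le C\sqrt h\,\omega\,(|\Delta|+\ell)+C\big[\eps\ell|\Delta|+r\ell^2+(\ell+\eta|q|)|\Delta|^2\big].
\]
The factors $\eps$, $r$ and $\ell+\eta|q|$ are small. Inserting \eqref{eq:ell} yields $|\Delta|\le C\sqrt h\,\omega$, and then $|v|\le C\sqrt r\,\omega$. This proves \eqref{eq:size}.

\emph{Leading terms.}
By \eqref{eq:size}, $y'=\Psi_q(x,-\gamma q)+O_1(\sqrt r)$. Taylor's formula for $c$ and for $J$ gives
\begin{align}
J\Delta&=-\eps w+O_1(\eps\sqrt r)+O_2(h),\label{eq:normal}\\
(J'-J)^\top q'&=-\gamma H\Delta+H[v]\Delta+O_3(h).\label{eq:turn}
\end{align}
Here $H[v]\Delta=O_2(\eps)$. Applying $P$ to \eqref{eq:opt2} and using $PJ^\top=0$, we obtain
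\begin{equation}\label{eq:tangent}
P\Delta=\sqrt hPZ+\tfrac h2P\bar\Psi_x+\tfrac{\eta(1-\theta)}2PH\Delta-\tfrac{\eta\theta}2PH[v]\Delta+O_3(\eta h).
\end{equation}
Adding $NJ\Delta=O_2(\eps)$ shows that $A^{-1}\Delta=\sqrt hPZ+O_3(\eps)$. With \eqref{eq:turn}, this proves \eqref{eq:lead}. Now apply $N^\top=G^{-1}J$ to \eqref{eq:opt2}, divide by $\eta\theta/2$, and insert \eqref{eq:lead} and \eqref{eq:normal}. This proves \eqref{eq:fast}.

\emph{Tangential drift.}
By \eqref{eq:lead} and \eqref{eq:fast},
\[
\tfrac{\eta\theta}2H[v]\Delta=h\,H[N^\top Z]APZ+O(h\delta).
\]
The first term on the right is $O^\circ(h)$, because $N^\top Z$ and $PZ$ are independent. Next, \eqref{eq:normal} gives
\[
\eta H\Delta=\eta HP\Delta+\eta HNJ\Delta=\eta HP\Delta-hHNw+O(h\delta).
\]
Also $\Psi_x(x',q')=\Psi_x(x,-\gamma q)+O(\sqrt r)$. Thus \eqref{eq:tangent} becomes
\[
A^{-1}P\Delta=\sqrt hPZ+hb+O^\circ(h)+O(h\delta).
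\]
The matrix $A=I+O(\eta)$ does not depend on $Z$, and $h\le\eta\sqrt h$. Therefore
\[
P\Delta=\sqrt hPZ+hb+O^\circ(\eta\sqrt h)+O(h\delta).
\]
Finally, $D\xi(x)=P+O(\eps)$ and $\Delta=\sqrt hPZ+O(\sqrt h\,\delta)$. Since $\eps\sqrt h=h\sqrt r$, Taylor's formula gives
\[
\xi(x')-\xi(x)=P\Delta+\tfrac h2D^2\xi[PZ,PZ]+O(h\delta),
\]
and \eqref{eq:slow} follows.
\end{proof}

Let $q_k$ be the value of $q$ at $X_k$, and note that $|q_0|\le C$. Let $E_k$ be the event that steps $0,\dots,k-1$ are regular and $|q_k|\le\eta^{-1/4}$. It is determined by $Z_0,\dots,Z_{k-1}$. Put $E_k'=E_k\cap\{|Z_k|\le h^{-1/4}\}$, so that $E_{k+1}\subset E_k'\subset E_k$.

\begin{lemma}\label{lem:moments}
For every $p\ge1$, we have $\sup_k\|q_k1_{E_k}\|_p\le C_p$. If $\theta>1/2$, then $\|q_k1_{E_k}\|_p\le C_p(\gamma_1^k+\sqrt r)$ for some $\gamma_1<1$. In both cases, $\mathbb P(E_{\lfloor T/h\rfloor}^c)\le C\eta^2$.
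\end{lemma}

\begin{proof}
The probability that $|Z_k|>h^{-1/4}$ for some $k\le T/h$ is at most $Ch\le C\eta^2$. So for the last claim it is enough to bound $\sum_{k<T/h}\mathbb P(E_k'\setminus E_{k+1})$.

Suppose that $\theta>1/2$. By \eqref{eq:size}, a regular step has $|q'|\le\gamma_1|q|+C\sqrt r(1+|Z|)$, with $\gamma_1=(1+\gamma)/2$. Hence, on $E'_{k-1}$, we have $|q_k|\le C\gamma_1^k+\sqrt r\,S_k$, where every moment of $S_k$ is bounded uniformly in $k$. This gives the moment bounds. By Markov's inequality with exponent $16$, the sum is at most $Ch^{-1}r^8\eta^4\le C\eta^2$.

Suppose that $\theta=1/2$, so that $\gamma=1$ and $w=2\Phi_q$. Put $a=J^\top q$, whose norm is comparable to $|q|$. By \eqref{eq:lead} and \eqref{eq:fast}, and because $\eta(1+|q|)^4\le C$,
\[
s:=a+a'=J^\top v+(J'-J)^\top q'=s_0+8rN\Phi_q+s_1 .
\]
Here $s_0$ is linear in $Z$, $|s_0|\le C\sqrt r|Z|$, and $|s_1|\le Cr[\sqrt r|a|+(1+|Z|)^4]$. Since $\Phi$ is even and strongly convex in $q$,
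\[
\ip{a,N\Phi_q}=\ip{q,\Phi_q}\ge|a|^2/C.
\]
For an integer $p\ge1$, let $\Lambda(a)=(1+|a|^2)^p$. Then
\[
\Lambda(a')=\Lambda(a-s)\le\Lambda(a)-\ip{\nabla\Lambda(a),s}+C(1+|a|+|s|)^{2p-2}|s|^2 .
\]
Integrate over the symmetric set $\{|Z|\le h^{-1/4}\}$, which has probability at least $1/2$. The term $\ip{\nabla\Lambda,s_0}$ integrates to zero, and we obtain
\begin{align*}
\E\big[\Lambda(a')1_{|Z|\le h^{-1/4}}\big]
&\le(1-r/C+Cr^{3/2})\Lambda(a)+Cr(1+|a|)^{2p-1}\\
&\le(1-r/C')\Lambda(a)+C'r.
\end{align*}
Only finitely many $p$ are used below, so one $\delta_0$ serves for all of them. With $a_k=J(X_k)^\top q_k$ and $m_k=\E[\Lambda(a_k)1_{E_k}]$, it follows that
\[
m_{k+1}+\E\big[\Lambda(a_{k+1})1_{E_k'\setminus E_{k+1}}\big]\le(1-r/C')m_k+C'r .
\]
So $m_k$ is bounded. Now take $p=8$ and sum over $k<T/h$. On $E_k'\setminus E_{k+1}$ we have $\Lambda(a_{k+1})\ge\eta^{-4}/C$, and $r/h=\eta^{-2}$. The sum of the probabilities is therefore at most $C\eta^2$.
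\end{proof}

For $\theta=1/2$, let $\bar b(x)$ be the mean of $b(x,q)$ under the law proportional to $e^{-\Phi(x,q)}\dd q$. Here $b=\frac12P[\Phi_x-HN\Phi_q]$. The mean of $\Phi_x$ is $-\nabla\log\int e^{-\Phi}\dd q$. Integration by parts shows that the mean of $q\,\Phi_q^\top$ is $I$. Hence the mean of $HN\Phi_q$ is
\[
\sum_i\nabla^2c_i\,Ne_i=\tfrac12\nabla\log\det G .
\]
This is the source of the Fixman force, and it gives
\begin{equation}\label{eq:mean}
\bar b=-\tfrac12P\nabla V_{1/2}.
\end{equation}
To replace $b$ by $\bar b$, we solve a Poisson equation for the operator $\mathcal A=\tr(G^{-1}\nabla^2_q)-\ip{G^{-1}\Phi_q,\nabla_q}$.

\begin{lemma}\label{lem:poisson}
Let $\theta=1/2$. There is a smooth function $u(x,q)$, even in $q$, such that $\mathcal Au=\bar b-b$ and $|u|\le C(1+|q|)^2$. Its derivatives grow at most polynomially in $q$, uniformly in $x\in U$.
\end{lemma}

\begin{proof}
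Let $\chi^q_t$ solve $\dd\chi=-G^{-1}\Phi_q(x,\chi)\,\dd t+\sqrt2\,G^{-1/2}\dd\tilde W$ with $\chi_0^q=q$, for a Brownian motion $\tilde W$ in $\R^n$. Its generator is $\mathcal A$, and its invariant law is proportional to $e^{-\Phi}$. The linearized equation contracts the norm $|\cdot|_G$ at a uniform exponential rate.

Each derivative of $\chi_t^q$ in $(x,q)$ solves this linearized equation, with a forcing built from $\chi_t^q$ and derivatives of lower order. Derivatives in $x$ alone also have an additive noise term. By induction, all their moments are bounded by polynomials in $|q|$, uniformly in $t$. If at least one differentiation is in $q$, then each forcing term contains such a derivative as a factor, and the same induction gives exponential decay in $t$. Consequently
\[
u(x,q)=\int_0^\infty\E\big[b(x,\chi^q_t)-b(x,\chi^0_t)\big]\,\dd t
\]
converges together with its derivatives, and these grow at most polynomially. The quadratic bound follows from $|\nabla_qb|\le C(1+|q|)$. Applying $\mathcal A$ to the integral over $[0,t]$ gives $\E b(x,\chi^q_t)-b(x,q)$, which tends to $\bar b-b$. Finally, $u$ is even because $b$ and $\Phi$ are even.
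\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\theta=1/2$. Since $u$ is even, $u(x',q')=u(x+\Delta,q-v)$. By Lemma~\ref{lem:step},
\[
\Delta=O^\circ(\sqrt h)+O(r\delta),\qquad v=4\sqrt r\,N^\top Z+8rG^{-1}\Phi_q+O^\circ(\eta\sqrt r)+O(r\delta).
\]
Moreover, $N^\top N=G^{-1}$, and $|\Delta|^2+|\Delta||v|+|v|^3=O(r\delta)$. Taylor's formula therefore gives
\[
u(x',q')-u(x,q)=8r\mathcal Au+O^\circ(\sqrt r)+O(r\delta).
\]
Put $Y_k=\xi(X_k)+\frac18\eta^2u(X_k,q_k)$. Use $\eta^2r=h$, \eqref{eq:slow}, \eqref{eq:mean}, and Lemmas~\ref{lem:moments} and~\ref{lem:poisson}. On $E_k'$, they give
\begin{equation}\label{eq:Y}
Y_{k+1}-Y_k=\sqrt h\,P(X_k)Z_k+hB(X_k)+\mu_k+\varrho_k,
\end{equation}
where the $\mu_k1_{E_k}$ are martingale differences and
\begin{equation}\label{eq:Yerr}
\|\mu_k1_{E_k}\|_2\le C\eta\sqrt h,\qquad\sum_{k<T/h}\|\varrho_k1_{E_k'}\|_2\le C\delta .
\end{equation}

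For $\theta>1/2$, put $Y_k=\xi(X_k)$. Since $\Psi(x,0)=-V_\theta(x)$, we have $b(x,0)=-\frac12P\nabla V_\theta$. Also $|b(x,q)-b(x,0)|\le C|q|(1+|q|)$. By Lemma~\ref{lem:moments}, replacing $b(X_k,q_k)$ by $b(X_k,0)$ in \eqref{eq:slow} costs at most $C(h+\sqrt r)$ in total. So \eqref{eq:Y} and \eqref{eq:Yerr} hold in this case too.

In both cases, $|X_k-Y_k|\le C\delta$ on $E_k$. Sum \eqref{eq:Y}, subtract \eqref{eq:ito}, and insert $1_{E_j}$ in the $j$th martingale and drift terms and $1_{E'_j}$ in the $j$th remainder. This changes nothing on $E_k$ for $j<k$. The maps $P$ and $B$ are Lipschitz near $\cS$, and $\|L_t-L_{jh}\|_2^2\le Ch$ for $jh\le t\le(j+1)h$. By Doob's inequality, $\mathcal E_k=\E\max_{j\le k}|X_j-L_{jh}|^21_{E_j}$ satisfies
\[
\mathcal E_k\le C(\delta^2+h)+Ch\sum_{j<k}\mathcal E_j,\qquad kh\le T .
\]
Since $h\le\delta^2$, Gronwall's lemma gives $\mathcal E_k\le C\delta^2$. By Lemma~\ref{lem:moments}, the complement of $E_{\lfloor T/h\rfloor}$ contributes at most $C\eta^2$.
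\end{proof}

\subsection{Proofs of Corollary \ref{cor:exact} and Proposition \ref{prop:bounds} (Limiting Bias)}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Dividing $e^{-V_{1/2}}$ by the density in \eqref{eq:pi0} gives \eqref{eq:bias}. If $F=f_0(x)+\phi(y)$, then $\Psi=\phi^*(q)-f_0(x)$, and $f_0$ cancels in \eqref{eq:mahler}.

For the last claim, recall that $\cS$ is compact and connected. So there is $T$ such that the law of $L_t$ is within $a/3$ of $\pi_0$ for all $t\ge T-1$ and all $L_0$. With $h=\eta\eps$, we have $\delta=\eta+\sqrt{\eps/\eta}$. Choose $\eta$, and then $\eps_0$, so that Theorem~\ref{thm:main} gives an error of at most $a/3$ and $\pi_\eps$ is within $a/3$ of $\pi_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
For an even convex function $\psi$ on $\R^n$ with $0<\int e^{-\psi}<\infty$,
\begin{equation}\label{eq:santalo}
2^{-n}\le\frac{\int e^{-\psi}\int e^{-\psi^*}}{\big(\int e^{-|y|^2/2}\,\dd y\big)^2}\le1 .
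\end{equation}
The upper bound is due to \citet{ball}, and equality holds only for quadratic $\psi$ \citep{akm}. The lower bound is due to \citet{berndtsson}. If $F$ is even in $y$, then $\Phi=\Psi$, and \eqref{eq:santalo} gives $2^{-n}\le\Mah\le1$.

In general, let $\phi=F(x,\cdot)$, and let
\[
\psi(z)=\inf\big\{\tfrac12[\phi(y_1)+\phi(y_2)]:y_1-y_2=2z\big\}.
\]
Then $\psi$ is even and convex, and $\psi^*=\Phi(x,\cdot)$. The Pr\'ekopa--Leindler inequality gives $\int e^{-\phi}\le\int e^{-\psi}$. The functional Rogers--Shephard inequality of \citet{colesanti} states that $\int e^{-\psi}\le2^n\int e^{-\phi}$. With \eqref{eq:santalo}, these yield $4^{-n}\le\Mah\le1$. The bounds on the density ratio now follow from \eqref{eq:bias}.

For the last claim, take $F=y^2/2$ and $c(x)=k(x/|x|)(|x|-1)$ near the unit circle, with $k$ smooth and positive. For $\theta>1/2$, the law $\nu_\theta$ is uniform. The law $\pi_0$ has density proportional to $1/k$, which is arbitrary.
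\end{proof}

\subsection{Proof of Theorem \ref{thm:all} (All Step Sizes)}

For $z=(x,q)$, define the vector fields
\[
g_k(z)=\big(-\Psi_x(x,(-1)^kq),\ (-1)^k\Psi_q(x,(-1)^kq)\big),\qquad\bar g=\tfrac12(g_0+g_1)=(-\Phi_x,\Phi_q).
\]
The next lemma is the exact form of the duality.

\begin{lemma}\label{lem:dual}
Write $Q^{1/2}X_k=(x_k,y_k)$ and $z_k=(x_k,(-1)^k\nabla_yF(x_k,y_k))$. Then
\begin{equation}\label{eq:dual}
z_{k+1}-z_k=-R\big[g_k(z_k)+g_{k+1}(z_{k+1})\big]+2R^{1/2}\tilde Z_k,
\end{equation}
with independent standard normal vectors $\tilde Z_k$. Moreover, with $K=\beta+1/\beta$, each $g\in\{g_0,g_1,\bar g\}$ satisfies
\begin{equation}\label{eq:mono}
|z-z'|^2+|g(z)-g(z')|^2\le K\ip{z-z',g(z)-g(z')}.
\end{equation}
In particular, $g$ is $K$-Lipschitz and $K^{-1}$-strongly monotone.
\end{lemma}

\begin{proof}
Let $u_k=(x_k,y_k)$ and $p_k=\nabla F(u_k)$. In coordinate $i$, the scheme reads
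\[
u_{k+1,i}-u_{k,i}=-\lambda_i(p_{k,i}+p_{k+1,i})+2\sqrt{\lambda_i}\,Z_{k,i}.
\]
We have $g_k(z_k)=(\nabla_xF(u_k),(-1)^ky_k)$. For a soft coordinate, the display is already \eqref{eq:dual}. For a stiff coordinate, multiply it by $(-1)^{k+1}/\lambda_i$ and rearrange.

Since $\beta^{-1}I\preceq\nabla^2F\preceq\beta I$, increments of $u$ and $p=\nabla F(u)$ satisfy $|\Delta u|^2+|\Delta p|^2\le K\ip{\Delta u,\Delta p}$ \citep[Theorem 2.1.12]{nesterov}. Neither side changes if we exchange the stiff blocks of $u$ and $p$, or negate both of these blocks. This proves \eqref{eq:mono} for $g_0$ and $g_1$. Averaging proves it for $\bar g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Equation \eqref{eq:gda} is $\dd Y_t=-2R\bar g(Y_t)\,\dd t+2R^{1/2}\dd W_t$. By \eqref{eq:mono}, its flow contracts the norm $|\cdot|_{R^{-1}}$. So it has a unique stationary solution $Y$, with finite second moment. By uniqueness, $\Gamma$ is invariant under $q\mapsto-q$.

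We first bound the increments of $Y$. Fix $s>0$, and let $\Delta$ denote increments over $[t,t+s]$. The process
\[
I_t=\Delta Y-2R^{1/2}\Delta W=-2R\int_t^{t+s}\bar g(Y_\tau)\,\dd\tau
\]
is stationary, and its derivative is $-2R\,\Delta\bar g(Y)$. Differentiating the constant $\E|I_t|^2_{R^{-1}}$ gives $\E\ip{I_t,\Delta\bar g(Y)}=0$. By \eqref{eq:mono},
\[
\|\Delta Y\|_2^2+\|\Delta\bar g(Y)\|_2^2\le2K\,\E\ip{R^{1/2}\Delta W,\Delta\bar g(Y)}\le K^2s\tr R+\|\Delta\bar g(Y)\|_2^2 .
\]
Hence $\|Y_{t+s}-Y_t\|_2\le K\sqrt{s\tr R}$.

Start the scheme from its invariant law, and take $\tilde Z_k=W_{k+1}-W_k$. The sequence $Y_k$ satisfies \eqref{eq:dual} with an extra term $Re_k$, where
\[
e_k=\int_k^{k+1}\big[g_k(Y_k)-g_k(Y_t)+g_{k+1}(Y_{k+1})-g_{k+1}(Y_t)\big]\dd t,\qquad\|e_k\|_2\le2K^2\sqrt{\tr R}.
\]
Put $D_k=Y_k-z_k$, $D_k'=g_k(Y_k)-g_k(z_k)$ and $s_k^2=|D_k|^2+|D_k'|^2$. Then $S_k=D_k+RD_k'$ satisfies $S_{k+1}=D_k-RD_k'+Re_k$. Using \eqref{eq:mono} and $R\preceq I$, we find
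\begin{align*}
|S_{k+1}|^2_{R^{-1}}-|S_k|^2_{R^{-1}}&=-4\ip{D_k,D_k'}+2\ip{D_k-RD_k',e_k}+|e_k|_R^2\\
&\le-\tfrac4Ks_k^2+2\sqrt2\,s_k|e_k|+|e_k|^2\le-\tfrac2Ks_k^2+2K|e_k|^2 .
\end{align*}
Taking expectations and averaging over $k$ gives $\inf_k\|s_k\|_2\le2K^3\sqrt{\tr R}$.

The vector $Q^{1/2}X_k$ consists of the soft block of $z_k$ and $(-1)^k$ times the stiff block of $g_k(z_k)$. The same construction applied to $Y_k$ has law $\widehat\Gamma$, by the symmetry of $\Gamma$. The two vectors differ by at most $s_k$. Since $K\le2\beta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infty}]
All coordinates are stiff, so $R=4Q^{-1}/h$ and $\Psi(q)=f^*(Q^{1/2}q)$. Then \eqref{eq:gda} is a reversible Langevin diffusion with invariant law proportional to $e^{-\Phi}$. Hence $\widehat\Gamma=\hat\pi_\infty$, and Theorem~\ref{thm:all} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed} (Separated Time Scales)}

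\begin{proof}
Here $C$ depends only on $\beta$. The map $(x,q)\mapsto(x,\Psi_q(x,q))$ is $C$-Lipschitz. By Theorem~\ref{thm:all}, it suffices to show that $W_2(\Gamma,\Gamma_0)\le C\rho^{1/4}\sqrt d$. We prove (i) using only \eqref{eq:mono} for $\bar g$. Case (ii) then follows by exchanging $x$ and $q$ and replacing $\Phi$ by $-\Phi$.

Translate so that $\bar g(0)=0$, and write $Y_t=(x_t,q_t)$ for the stationary solution of \eqref{eq:gda}. It\^o's formula for $|Y_t|^2_{R^{-1}}$ gives $\E\ip{Y_t,\bar g(Y_t)}=d$, so $\|Y_t\|_2^2\le Kd$.

Let $\mu_x\propto e^{-\Phi(x,\cdot)}$. Integration by parts gives $\int|q|^2\dd\mu_x\le C(d+|x|^2)$, and synchronous coupling gives $W_2(\mu_x,\mu_{x'})\le K^2|x-x'|$. Let $V(x)=\log\int e^{-\Phi(x,q)}\dd q$. Then $\nabla V=-\int\Phi_x\,\dd\mu_x$ is $C$-Lipschitz, and $|\nabla V(0)|\le C\sqrt d$. By H\"older's inequality, $V$ inherits $K^{-1}$-strong convexity from $-\Phi(\cdot,q)$. The function
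\[
\psi(x,q)=\Phi_x(x,q)+\nabla V(x)
\]
is $C$-Lipschitz, has mean zero under each $\mu_x$, and satisfies $\|\psi(Y_t)\|_2\le C\sqrt d$.

Let $\bar x_t$ be the stationary solution of $\dd\bar x=-2R_x\nabla V(\bar x)\,\dd t+2R_x^{1/2}\dd W^x$, driven by the same two-sided Brownian motion as $Y$. Its law is the $x$-marginal of $\Gamma_0$. The difference $D_t=x_t-\bar x_t$ is stationary and has derivative $2R_x[\Phi_x(Y_t)+\nabla V(\bar x_t)]$. Differentiating the constant $\E|D_t|^2_{R_x^{-1}}$ gives
\begin{equation}\label{eq:D}
K^{-1}\|D_t\|_2^2\le\E\ip{D_t,\nabla V(x_t)-\nabla V(\bar x_t)}=\E\ip{D_t,\psi(Y_t)}.
\end{equation}

Put $\tau=[\lambda_{\max}(R_x)\lambda_{\min}(R_q)]^{-1/2}$. For $0\le t\le\tau$, the equations for $x$ and $D$ give
\[
\|x_t-x_0\|_2\le C\rho^{1/4}\sqrt d,\qquad\|D_t-D_0\|_2\le C\rho^{1/2}\sqrt d .
\]
Given the past at time $0$, draw $\hat q_0\sim\mu_{x_0}$. Let $\hat q_t$ solve the second equation of \eqref{eq:gda}, with $x$ frozen at $x_0$ and with the same noise. Then the conditional law of $\hat q_t$ is $\mu_{x_0}$ for every $t$. By \eqref{eq:mono},
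\[
\frac{\dd}{\dd t}|q_t-\hat q_t|^2_{R_q^{-1}}\le-\frac2K|q_t-\hat q_t|^2+2K^3|x_t-x_0|^2 .
\]
Integrate over $[0,\tau]$, and note that $[\tau\lambda_{\min}(R_q)]^{-1}=\rho^{1/2}$. We find a time $t\le\tau$ with $\|q_t-\hat q_t\|_2\le C\rho^{1/4}\sqrt d$.

Since $\E\ip{D_0,\psi(x_0,\hat q_t)}=0$, at this time
\begin{align*}
\E\ip{D_t,\psi(Y_t)}&=\E\ip{D_t-D_0,\psi(Y_t)}+\E\ip{D_0,\psi(x_t,q_t)-\psi(x_0,\hat q_t)}\\
&\le C\rho^{1/2}d+C\rho^{1/4}\sqrt d\,\|D_0\|_2 .
\end{align*}
With \eqref{eq:D} and stationarity, this gives $\|D_0\|_2\le C\rho^{1/4}\sqrt d$. Finally, $(x_t,q_t)$ has law $\Gamma$ and lies within $C\rho^{1/4}\sqrt d$ of $(x_0,\hat q_t)$ in $L^2$. Because $x\mapsto\mu_x$ is Lipschitz in $W_2$, the law of $(x_0,\hat q_t)$ is within $C\|D_0\|_2$ of $\Gamma_0$.
\end{proof}

\end{document}
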